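\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Non-isomorphic graphs with the same\\ $p$-Laplacian spectrum for every $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph $p$-Laplacian attaches a spectrum to a graph for each $1<p<\infty$, and these spectra carry more information than the linear one. We show that all of them together still do not determine a connected graph. We construct two non-isomorphic connected bipartite planar graphs on $453$ vertices whose $p$-Laplacians have the same eigenvalues and the same sequence of variational eigenvalues for every such $p$. At each eigenvalue, a bijection of the vertex sets matches all eigenfunctions. The same holds for the signless $p$-Laplacian, and a larger pair also handles the normalized versions of both operators. As an application, all but an exponentially small fraction of labelled planar graphs have a non-isomorphic planar mate that is cospectral for all four operators and all $p>1$. We also exhibit a graph on $16$ vertices whose presence as a subgraph cannot be decided from the unnormalized $p$-Laplacian and signless $p$-Laplacian eigenvalues.
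\end{abstract}

\section{Introduction}
The $p$-Laplacian of a graph \cite{Amg} is a nonlinear operator that equals the usual Laplacian at $p=2$. Much of its appeal is that different exponents reveal different features of the graph. Exponents near $1$ are tied to Cheeger cuts \cite{BH,TH}, and the limit $p\to\infty$ produces new graph invariants \cite{GLZ24}. The spectrum can also be far larger than in the linear case. Colbrook \cite{Col} proved that it is always finite, but that for every $p\ne2$ a weighted graph on $n$ vertices can have $(3^n-2^{n+1}+3)/2$ or more eigenvalues. For even $p$, Ge and Qin \cite{GQ} computed all eigenpairs through a tensor eigenproblem. They also gave a forbidden subgraph criterion in which varying $p$ succeeds where the linear criteria fail.

It is therefore natural to ask whether the spectra for all $p$ together determine a connected graph. Ge, Liu, and Zhang \cite{GLZ24} characterized stars and some small graphs by limits of variational eigenvalues. Deidda, Tudisco, and Zhang \cite{DTZ} asked whether a graph can be recovered from all, or from only a part, of its $p$-Laplacian eigenpairs. For linear operators, cospectral graphs are supplied by the limb replacements of Schwenk \cite{Sch} and McKay \cite{McK} and by Godsil--McKay switching \cite{GM}. These methods rest on determinant identities or on superposition of eigenfunctions, and do not carry over to general $p$. To our knowledge, no two non-isomorphic connected unweighted graphs were known to share all their $p$-Laplacian eigenvalues and variational eigenvalues for every $p>1$.

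In this paper, we construct such graphs (Theorem~\ref{thm:main}). The basic pair has $453$ vertices and is connected, bipartite, and planar. For every $1<p<\infty$, the two graphs have the same set of eigenvalues and the same $k$-th variational eigenvalue for every $k$, both for the $p$-Laplacian and for the signless $p$-Laplacian. Moreover, there are three fixed bijections between their vertex sets such that, for each $p$ and $\lambda$, one of the three matches all eigenfunctions corresponding to $\lambda$. Thus even the lists of values taken by the eigenfunctions do not separate the two graphs. A larger pair is cospectral for the normalized operators as well.

The construction has two steps. We first study the replacement of two $4$-cycles by one $8$-cycle behind a cut vertex. For $\lambda$ in a certain range, a maximum principle forces every eigenfunction to be symmetric on these cycles, so the replacement goes unnoticed. Attaching paths to the cycles moves this range, and a fixed finite list of attachments covers all pairs $(p,\lambda)$. We then build two graphs such that \emph{any one} type of replacement turns the first into the second. This step borrows the parity idea of Cai, F\"urer, and Immerman \cite{CFI}. An eigenfunction would have to notice all types at once in order to tell the graphs apart, and none does.

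Our two graphs are rooted, and they remain cospectral when attached to an arbitrary weighted signed graph. This yields a nonlinear counterpart of Schwenk's theorem: almost every labelled planar graph has a non-isomorphic planar mate with the same spectrum for all $p>1$ (Theorem~\ref{thm:planar}). The construction also limits what criteria like that of \cite{GQ} can achieve (Corollary~\ref{cor:forbidden}).

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:rewire} studies a single replacement, and Section~\ref{sec:main} proves the main theorem. The applications are in Section~\ref{sec:app}, and Section~\ref{sec:remarks} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Graphs are finite, simple, and undirected, and functions are real. Throughout, $1<p<\infty$, $q=p-1$, and $\Phi(t)=|t|^{q}\operatorname{sign}(t)$. The map $\Phi$ is an odd, increasing, multiplicative bijection of $\R$.

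As in \cite{GQ}, a signed graph $\Gamma$ consists of a graph $(V,E)$, edge weights $w>0$, a vertex measure $\mu>0$, a real potential $\kappa$, and a signature $\sigma:E\to\{\pm1\}$.

\begin{definition}
A nonzero $f\in\R^V$ is an \emph{eigenfunction} of the $p$-Laplacian of $\Gamma$, with \emph{eigenvalue} $\lambda$, if
\[
\sum_{j\sim i}w_{ij}\Phi(f_i-\sigma_{ij}f_j)+\kappa_i\Phi(f_i)=\lambda\mu_i\Phi(f_i)\qquad\text{for all }i\in V.
\]
\end{definition}

For an unweighted graph we take $w\equiv1$ and $\kappa\equiv0$. The signatures $\sigma\equiv+1$ and $\sigma\equiv-1$ give its $p$-Laplacian and its signless $p$-Laplacian. We use either the \emph{counting measure} $\mu\equiv1$ or the \emph{degree measure} $\mu_i=\deg i$, which gives the normalized operators. We call these the \emph{four standard operators}.

A \emph{form} is a continuous function $Q$ on a finite-dimensional real vector space with $Q(tf)=|t|^pQ(f)$ for all real $t$. The eigenfunctions corresponding to $\lambda$ are the nonzero critical points of the form
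\[
Q^\Gamma_\lambda(f)=\sum_{\{i,j\}\in E}w_{ij}|f_i-\sigma_{ij}f_j|^p+\sum_{i\in V}(\kappa_i-\lambda\mu_i)|f_i|^p .
\]

Let $S=-S$ be a nonempty compact set that avoids $0$. Its Krasnoselskii genus $\gamma(S)$ is the least $k$ for which there is an odd continuous map $S\to\R^k\setminus\{0\}$. We put $\gamma(\emptyset)=0$. By definition, $\gamma(T(S))\geq\gamma(S)$ whenever $T$ is odd, continuous, and nowhere zero on $S$. The \emph{variational eigenvalues} \cite{GLZ23,TH} are
\[
\lambda^{(p)}_k(\Gamma)=\inf_{\gamma(S)\geq k}\ \max_{f\in S}\frac{Q_0^\Gamma(f)}{\sum_i\mu_i|f_i|^p},\qquad k=1,\dots,|V|.
\]
For $p\neq2$ they need not exhaust the eigenvalues. Let $\iota(Q)$ be the largest genus of a compact symmetric set on which the form $Q$ is negative. Then
\begin{equation}\label{eq:count}
\iota(Q^\Gamma_\lambda)=\#\{k:\lambda_k^{(p)}(\Gamma)<\lambda\}.
\end{equation}

\begin{definition}
Two signed graphs of the same order are \emph{$p$-cospectral} if their $p$-Laplacians have the same set of eigenvalues and the same $k$-th variational eigenvalue for every $k$.
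\end{definition}

We will often single out one variable of a form. A form $W(h,g)$ on $\R\times\R^\nu$ is \emph{positive} if $W(0,g)>0$ for all $g\ne0$, and \emph{negative} if $W(0,g)<0$ for all $g\neq0$. If $W$ is positive, then $W(1,g)\to+\infty$ as $g\to\infty$, by homogeneity and continuity. Hence $W(1,\cdot)$ has a minimum $m(W)$, and $W(h,g)\geq m(W)|h|^p$ for all $(h,g)$. If $W$ is negative, we write $m(W)$ for the maximum of $W(1,\cdot)$, and then $W(h,g)\leq m(W)|h|^p$.

\section{A rewiring that eigenfunctions do not detect}\label{sec:rewire}
We begin with a uniqueness lemma. Its proof is a standard maximum principle argument, of the kind used for the Perron--Frobenius type theorem in \cite{GLZ23}.

Let $K$ be a connected graph with root $o$. Given real coefficients $b_i$ for $i\ne o$, put
\begin{equation}\label{eq:W}
W(f)=\sum_{\{i,j\}\in E(K)}|f_i-f_j|^p+\sum_{i\neq o}b_i|f_i|^p ,
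\end{equation}
with $h=f_o$ as the distinguished variable. A \emph{solution} for $W$ is a function $f$ with
\begin{equation}\label{eq:sol}
\sum_{j\sim i}\Phi(f_i-f_j)+b_i\Phi(f_i)=0\qquad\text{for all }i\neq o.
\end{equation}

\begin{lemma}\label{lem:unique}
Suppose that $W$ is positive, or that $W$ is negative and $K$ is bipartite. Then for each $h\in\R$ there is exactly one solution with $f_o=h$. The solution $u$ with $u_o=1$ satisfies $W(u)=m(W)$.
\end{lemma}

\begin{proof}
If $f_o=0$, we multiply \eqref{eq:sol} by $f_i$ and sum to get $W(f)=0$, so $f=0$. By homogeneity it remains to treat $h=1$. A function at which $m(W)$ is attained is a solution, so only uniqueness needs proof.

Suppose that $W$ is positive. Let $f$ be a solution with $f_o=1$, and put $g=\max(-f,0)$. Multiplying \eqref{eq:sol} by $-g_i$ and summing gives
\[
0=\sum_{\{i,j\}\in E(K)}\Phi(f_j-f_i)(g_i-g_j)+\sum_{i\ne o}b_ig_i^p\geq W(g),
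\]
because $g_i-g_j$ lies between $0$ and $f_j-f_i$. Since $g_o=0$, we get $g=0$, that is, $f\geq0$. If $f_i=0$, then \eqref{eq:sol} makes $f$ vanish at all neighbours of $i$, and the zero spreads to the root. Hence $f>0$, and \eqref{eq:sol} becomes
\begin{equation}\label{eq:ratio}
\sum_{j\sim i}\Phi(1-f_j/f_i)=-b_i .
\end{equation}
Let $f'$ be another solution with $f'_o=1$, and suppose that $f/f'$ has a maximum $t>1$, attained at $i$. Then $i\ne o$, and $f_j/f_i\leq f'_j/f'_i$ for all $j\sim i$. Both functions satisfy \eqref{eq:ratio}, so equality holds for every $j\sim i$. The maximum therefore spreads to the root, where the ratio is $1$. This contradiction shows that $f\leq f'$, and by symmetry $f=f'$.

Now suppose that $W$ is negative and $K$ is bipartite. Change the signs of the variables on the colour class not containing $o$. This replaces $f_i-f_j$ by $f_i+f_j$ in \eqref{eq:W} and \eqref{eq:sol}. In the new variables, $g=\max(-f,0)$ satisfies
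\[
0=\sum_{\{i,j\}\in E(K)}\Phi(-f_i-f_j)(g_i+g_j)+\sum_{i\ne o}b_ig_i^p\leq W(g),
\]
because $-f_i-f_j\leq g_i+g_j$. Again $g=0$. The rest of the proof is the same, with $1+f_j/f_i$ in \eqref{eq:ratio}.
\end{proof}

\begin{example}\label{ex:edge}
For a single edge, consider $W(h,g)=|h-g|^p-\Phi(s)|g|^p$. Equation \eqref{eq:sol} says that $h=(1-s)g$. The form is positive for $s<1$ and negative for $s>1$. In both cases, substitution gives $m(W)=\Phi\big(s/(s-1)\big)$.
\end{example}

Next we define two rooted graphs $K^0$ and $K^1$, called \emph{cores}. Both have vertex set $\{o\}\cup X\cup Y$, where $X=\{x_1,\dots,x_4\}$ and $Y=\{y_1,\dots,y_4\}$. In both, the root $o$ is adjacent to all of $X$. The remaining edges form the following cycles:
\[
K^0:\ (x_1\,y_1\,x_2\,y_2)\ \text{ and }\ (x_3\,y_3\,x_4\,y_4),\qquad\quad
K^1:\ (x_1\,y_1\,x_2\,y_2\,x_3\,y_3\,x_4\,y_4).
\]
Both cores are connected, bipartite, and planar. Let $W^0_b$ and $W^1_b$ denote their forms \eqref{eq:W}.

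\begin{lemma}\label{lem:core}
Let $b$ be constant on $X$ and constant on $Y$. Suppose that $W_b^0$ and $W_b^1$ are both positive or both negative. Then every solution for either form is constant on $X$ and constant on $Y$, and $m(W_b^0)=m(W_b^1)$.
\end{lemma}

\begin{proof}
The automorphisms of either core that fix $o$ act transitively on $X$ and on $Y$. By Lemma~\ref{lem:unique} they fix every solution. A function that is constant on $X$ and on $Y$ satisfies the same equations \eqref{eq:sol} in both cores and gives both forms the same value. So the two forms have the same solution $u$ with $u_o=1$, and $m(W_b^0)=m(W_b^1)$.
\end{proof}

Since $|\alpha-\beta|^p\leq2^q(|\alpha|^p+|\beta|^p)$, the edge sum in \eqref{eq:W} for either core is at most $(1+2\cdot2^q)\sum_i|f_i|^p$ when $f_o=0$. This gives two simple tests:
\begin{equation}\label{eq:tests}
\text{both forms are positive if } b\geq0,\qquad\text{and both are negative if } b\leq-3\cdot2^q .
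\end{equation}

We now produce coefficients $b$ by attaching paths. A \emph{decoration} is a pair $D=(L,N)$ of positive integers, or the empty decoration $(0,0)$. For $a\in\{0,1\}$, the rooted graph $K^a(D)$ is obtained from $K^a$ by attaching to each vertex of $X\cup Y$ exactly $N$ pendant paths, each with $L$ new vertices.

Fix the counting measure or the degree measure, and put $\theta=1$ or $\theta=2$, respectively. Given $p$ and $\lambda$, define $s_j$ and $m_j$ by
\begin{equation}\label{eq:rec}
\Phi(s_1)=\lambda,\qquad m_j=\Phi\Big(\frac{s_j}{s_j-1}\Big),\qquad \Phi(s_{j+1})=\theta\lambda-m_j .
\end{equation}
The recursion stops if some $s_j$ equals $1$. It is the usual leaf-to-root recursion for eigenfunctions on trees; compare \cite{DPT}.

\begin{definition}\label{def:lock}
A decoration $(L,N)$ \emph{locks} at $(p,\lambda)$ if $s_j\ne1$ for all $j<L$ and one of the following holds:
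\begin{itemize}
\item[(a)] $s_L=1$;
\item[(b)] $s_L\neq1$, and for $b_v=Nm_L-\lambda\mu_v$ the forms $W_b^0$ and $W_b^1$ are both positive or both negative.
\end{itemize}
Here $\mu_v$ is the measure of $v\in X\cup Y$ in the decorated core. For the empty decoration we require only the condition on the forms in (b), with $b_v=-\lambda\mu_v$.
\end{definition}

\begin{lemma}\label{lem:lock}
Let $K^a(D)$ be attached by its root to any signed graph. Give its edges weight $1$ and sign $+1$, and give its non-root vertices potential $0$ and the chosen measure. If $D$ locks at $(p,\lambda)$, then every eigenfunction corresponding to $\lambda$ is constant on $X$ and constant on $Y$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_L$ be a pendant path, starting at its leaf and attached to $v_{L+1}=v\in X\cup Y$. We claim that $f(v_{j+1})=(1-s_j)f(v_j)$ for $j\leq L$. For $j=1$ this is the eigenvalue equation at the leaf. If it holds for $j$ and $s_j\neq1$, then
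\begin{equation}\label{eq:flux}
\Phi\big(f(v_{j+1})-f(v_j)\big)=m_j\Phi\big(f(v_{j+1})\big).
\end{equation}
When $j<L$, inserting \eqref{eq:flux} into the equation at $v_{j+1}$ gives the claim for $j+1$.

In case (a), the claim shows that $f$ vanishes on $X\cup Y$. In case (b), each path contributes $m_L\Phi(f_v)$ to the equation at $v$, by \eqref{eq:flux}. So the restriction of $f$ to the core is a solution for $W_b^a$, and Lemma~\ref{lem:core} applies.
\end{proof}

The key point is that finitely many decorations suffice, and that they can be chosen independently of $p$.

\begin{proposition}\label{prop:cover}
Let $p>1$ and $\lambda\in\R$.
\begin{itemize}
\item[(i)] For the counting measure, one of $(0,0)$, $(2,1)$, $(1,9)$ locks at $(p,\lambda)$.
\item[(ii)] For the degree measure, one of $(0,0)$, $(1,60)$, $(2,60),\dots,(10,60)$ locks at $(p,\lambda)$.
\end{itemize}
\end{proposition}

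\begin{proof}[Proof of (i) in Proposition~\ref{prop:cover}]
If $\lambda\leq0$ or $\lambda\geq3\cdot2^q$, then $(0,0)$ locks by \eqref{eq:tests}. If $\lambda=1$, then $s_1=1$ and $(1,9)$ locks.

If $1<\lambda<3\cdot2^q$, then $1<s_1<2\cdot3^{1/q}\leq1+9^{1/q}$. Hence $9m_1=9\lambda/(s_1-1)^q>\lambda$, and $(1,9)$ locks by \eqref{eq:tests}.

Let $0<\lambda<1$. If $s_2=1$, then $(2,1)$ locks. If $s_2>1$, then $m_2>1>\lambda$, and $(2,1)$ locks by \eqref{eq:tests}. If $s_2<1$, we show that both forms of the empty decoration are positive. Discard the terms of all cycle edges except $x_1y_1,\dots,x_4y_4$, which belong to both cores. For $f_o=0$, what remains is a sum of four expressions
\[
|x|^p+|x-y|^p-\lambda|x|^p-\lambda|y|^p,\qquad (x,y)=(f_{x_i},f_{y_i}).
\]
By Example~\ref{ex:edge}, each is at least $(1+m_1-\lambda)|x|^p=(1-\Phi(s_2))|x|^p$. For $x=0$ it equals $(1-\lambda)|y|^p$. So it is positive unless $x=y=0$.
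\end{proof}

\begin{proof}[Proof of (ii) in Proposition~\ref{prop:cover}]
For $(L,60)$, the coefficient $b_v$ is $60(m_L-\lambda)-3\lambda$ on $X$ and $60(m_L-\lambda)-2\lambda$ on $Y$. Suppose that $\lambda>0$ and that $s_L$ is defined. By \eqref{eq:tests}, $(L,60)$ locks if
\begin{equation}\label{eq:sixty}
s_L=1,\qquad\text{or}\qquad m_L\geq\tfrac{21}{20}\lambda,\qquad\text{or}\qquad\lambda-m_L\geq2^q/20 .
\end{equation}
In particular, $(1,60)$ locks at $\lambda=1$. Three cases remain.

\emph{Case 1: $\lambda<2^{-q}/5$.} We have $3|x|^p+2|y|^p\leq5\cdot2^q(|x|^p+|x-y|^p)$. Applying this to the four edges $x_iy_i$ shows that both forms of the empty decoration are positive.

\emph{Case 2: $2^{-q}/5\leq\lambda<1$.} Here $m_1=-(s_1/(1-s_1))^q<0$. If $q\leq1$, then $\lambda\geq1/10\geq2^q/20$. If $s_1\geq2/3$, then $-m_1\geq2^q$. In both situations \eqref{eq:sixty} holds with $L=1$.

Otherwise $q>1$ and $1/10\leq s_1<2/3$. As long as $0<s_j<1$, we have $\Phi(s_{j+1})>-m_j$, and so $0<1/s_{j+1}<1/s_j-1$. Hence there is a first $L\leq10$ with $s_L\geq1$. Either $s_L=1$, or $m_L>1>\frac32\lambda$. So \eqref{eq:sixty} holds.

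\emph{Case 3: $\lambda>1$.} We first show that the empty decoration locks if
\begin{equation}\label{eq:top}
1+2m_1<3\lambda .
\end{equation}
Example~\ref{ex:edge} gives $|x-y|^p-\lambda|y|^p\leq m_1|x|^p$. Summing over the eight cycle edges shows that, for $f_o=0$, either form is at most $(1+2m_1-3\lambda)\sum_{v\in X}|f_v|^p$. If $f$ also vanishes on $X$, the form equals $2(1-\lambda)\sum_{v\in Y}|f_v|^p$. Thus \eqref{eq:top} makes both forms negative.

Suppose that $q\geq1$. If $m_1\geq\frac{21}{20}\lambda$, we use \eqref{eq:sixty}. Otherwise $(s_1-1)^{-q}=m_1/\lambda<\frac{21}{20}$, so $\lambda\geq s_1>\frac{41}{21}$. Then $1+2m_1<1+\frac{21}{10}\lambda<3\lambda$, which is \eqref{eq:top}.

Suppose that $q<1$ and $s_1\geq\frac{11}6$. Concavity of $t\mapsto t^q$ gives \eqref{eq:top}, since
\[
\frac{1+2m_1}{3\lambda}=\frac{s_1^{-q}+2(s_1-1)^{-q}}3\leq\Big(\frac{6/11+12/5}{3}\Big)^q=\Big(\frac{54}{55}\Big)^q<1 .
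\]

Finally, suppose that $q<1$ and $1<s_1<\frac{11}6$. As long as $s_j>1$, we have $m_j>0$ and $\Phi(s_{j+1})=2\lambda-m_j\leq\lambda^2/m_j$. Therefore
\[
s_{j+1}\leq s_1^2(1-1/s_j)<3.4\,(1-1/s_j).
\]
This gives successively $s_2<1.55$, $s_3<1.21$, and $s_4<1$, provided that the earlier terms exceed $1$. So there is a first $L\in\{2,3,4\}$ with $s_L\leq1$. If $s_L=1$, then \eqref{eq:sixty} holds. If $0\leq s_L<1$, then $m_L\leq0$ and $\lambda-m_L>1>2^q/20$, so \eqref{eq:sixty} holds again. If $s_L<0$, then $m_{L-1}>2\lambda$, and \eqref{eq:sixty} holds with $L-1$ in place of $L$.
\end{proof}

\section{A construction based on parity}\label{sec:main}
Fix the counting measure or the degree measure. Let $D_1,\dots,D_r$ be distinct decorations that include the corresponding list in Proposition~\ref{prop:cover}. In particular, $r\geq3$.

For $\eps\in\{0,1\}^r$, let $B_\eps$ be the rooted graph obtained by identifying the roots of
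\[
K^{\eps_1}(D_1),\ \dots,\ K^{\eps_r}(D_r).
\]
All the graphs $B_\eps$ use the same set of vertex labels. We call $B_\eps$ even or odd according to the parity of $\sum_i\eps_i$. Let $R_0$ consist of one copy of each even $B_\eps$ and a new root adjacent to the roots of these copies. Define $R_1$ in the same way from the odd $B_\eps$. Both graphs are connected, bipartite, and planar.

For $1\leq i\leq r$, define a bijection $\pi_i:V(R_0)\to V(R_1)$ as follows. It sends the root to the root. It sends each vertex of $B_\eps$ to the vertex with the same label in $B_{\eps'}$, where $\eps'$ differs from $\eps$ in the $i$-th coordinate only. When the vertex sets are identified by $\pi_i$, the graphs $R_0$ and $R_1$ differ only by exchanging $K^0$ and $K^1$ in the cores that carry $D_i$. In particular, $\pi_i$ preserves degrees and distances from the root.

Let $\Gamma$ be any signed graph, possibly a single vertex, and let $v$ be one of its vertices. For $a\in\{0,1\}$, form $\Gamma_a$ by identifying $v$ with the root of $R_a$. The new edges have weight $1$ and one common sign, which is the same in $\Gamma_0$ and $\Gamma_1$. The new vertices have potential $0$ and the chosen measure. The data on $\Gamma$, including those at $v$, are unchanged. We extend $\pi_i$ by the identity on $\Gamma$.

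\begin{theorem}\label{thm:main}
The signed graphs $\Gamma_0$ and $\Gamma_1$ have the following properties.
\begin{itemize}
\item[(i)] For every $p>1$ and $\lambda\in\R$ there is an index $i$ such that $f\mapsto f\circ\pi_i^{-1}$ maps the eigenfunctions of $\Gamma_0$ corresponding to $\lambda$ bijectively onto those of $\Gamma_1$.
\item[(ii)] $\lambda_k^{(p)}(\Gamma_0)=\lambda_k^{(p)}(\Gamma_1)$ for every $p>1$ and every $k$.
\item[(iii)] Their underlying graphs are not isomorphic.
\end{itemize}
In particular, $\Gamma_0$ and $\Gamma_1$ are $p$-cospectral for every $p>1$.
\end{theorem}

If the new edges have sign $-1$, we change the signs of the variables at the new vertices of odd distance from $v$. This turns the new edges into positive edges and commutes with every $\pi_i$. So we may assume that the common sign is $+1$.

\begin{proof}[Proof of (i) in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cover}, some $D_i$ locks at $(p,\lambda)$. Identify the two vertex sets by $\pi_i$, and let $f$ be an eigenfunction of either graph corresponding to $\lambda$. By Lemma~\ref{lem:lock}, $f$ is constant on $X$ and constant on $Y$ in each core that carries $D_i$. Exchanging $K^0$ and $K^1$ in such a core does not change the multiset of values of $f$ on the neighbours of any vertex. It does not change the measure either. Hence $f$ is an eigenfunction of the other graph with the same eigenvalue.
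\end{proof}

Part (i) does not tell us which eigenvalues are variational, so (ii) needs a separate argument. The next lemma is a nonlinear substitute for counting negative eigenvalues by Gaussian elimination, as is done for trees in \cite{JT}.

\begin{lemma}\label{lem:elim}
Let $Q(z,g)=P(z)+W(h,g)$, where $P$ and $W$ are forms, $h$ is one coordinate of $z$, and $g\in\R^\nu$. Suppose that $W$ is positive or negative, and put $\bar Q(z)=P(z)+m(W)|h|^p$. Then
\[
\iota(Q)=
\begin{cases}
\iota(\bar Q)&\text{if $W$ is positive},\\[2pt]
\iota\big(\bar Q(z)-\sum_{j=1}^\nu|g_j|^p\big)&\text{if $W$ is negative}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Choose $u$ with $W(1,u)=m(W)$. If $W$ is positive, then $Q(z,g)\geq\bar Q(z)=Q(z,hu)$. So the linear maps $(z,g)\mapsto z$ and $z\mapsto(z,hu)$ carry the sets $\{Q<0\}$ and $\{\bar Q<0\}$ into each other. The claim follows from the monotonicity of the genus.

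Let $W$ be negative. After the invertible substitution $g\mapsto g+hu$, we have $Q=\bar Q(z)-A(h,g)$ for a form $A$ with
\begin{equation}\label{eq:A}
A\geq0,\qquad A(h,0)=0,\qquad A(0,g)>0\ \text{ for }g\neq0 .
\end{equation}
The form $\sum_j|g_j|^p$ also satisfies \eqref{eq:A}. It therefore suffices to prove that $\iota(\bar Q-A)\leq\iota(\bar Q-A')$ for any two forms $A$ and $A'$ satisfying \eqref{eq:A}.

Let $S$ be a compact symmetric set on which $\bar Q-A<0$. On the compact set $S_+=S\cap\{\bar Q\geq0\}$ we have $A>0$, and hence $g\neq0$. It follows that
\[
A'(h,tg)=t^pA'(h/t,g)\longrightarrow\infty\qquad(t\to\infty)
\]
uniformly on $S_+$. For large $t$, the map $(z,g)\mapsto(z,tg)$ thus sends $S_+$ into $\{\bar Q-A'<0\}$. It also sends $S\setminus S_+$ there, because $A'\geq0$. This linear isomorphism preserves the genus, which proves the inequality.
\end{proof}

\begin{proof}[Proof of (ii) in Theorem~\ref{thm:main}]
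Fix $p$, and let $L_*$ be the greatest path length among the decorations. Only finitely many $\lambda$ satisfy $s_j=1$ for some $j\leq L_*$. Indeed, suppose that $s_j$ is a continuous and strictly increasing function of $\lambda$ on each component of the complement of a finite set, as $s_1$ is. It equals $1$ at most once on each component. After these points are removed, $m_j$ is continuous and decreasing on each component. So $s_{j+1}$ has the same property as $s_j$.

Take $\lambda$ outside this finite set. Some $D_i=(L,N)$ locks at $(p,\lambda)$, necessarily through case (b) of Definition~\ref{def:lock}. Identify the vertex sets by $\pi_i$. We apply Lemma~\ref{lem:elim} repeatedly to $Q_\lambda^{\Gamma_0}$ and to $Q_\lambda^{\Gamma_1}$.

First we treat each pendant path that belongs to $D_i$, one vertex at a time, starting at the leaf. At the $j$-th step, the terms containing the current variable $g$ are $|h-g|^p-\Phi(s_j)|g|^p$, where $h$ is the variable of the next vertex. By Example~\ref{ex:edge} and Lemma~\ref{lem:elim}, we may replace them by $m_j|h|^p$ if $s_j<1$, and by $m_j|h|^p-|g|^p$ if $s_j>1$, without changing $\iota$. These steps are identical for the two graphs.

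The terms containing the non-root variables of a core that carries $D_i$ now add up to $W_b^0$ or $W_b^1$, with $b$ as in Definition~\ref{def:lock}. These two forms are both positive or both negative, and they have the same number of variables. By Lemma~\ref{lem:core}, $m(W_b^0)=m(W_b^1)$. So Lemma~\ref{lem:elim} replaces them by the same expression. Once this is done for all such cores, the two resulting forms are equal.

Hence $\iota(Q_\lambda^{\Gamma_0})=\iota(Q_\lambda^{\Gamma_1})$ for all but finitely many $\lambda$. By \eqref{eq:count}, the variational eigenvalues agree.
\end{proof}

\begin{proof}[Proof of (iii) in Theorem~\ref{thm:main}]
The rooted graphs $B_\eps$ are pairwise non-isomorphic. Indeed, deleting the root leaves unicyclic components, and each component displays its decoration and the length of its cycle. Let $s$ be the common order of the $B_\eps$.

Call a vertex set $U$ a \emph{branch} if exactly one edge leaves $U$, and the graph induced on $U$, rooted at the end of that edge, is isomorphic to some $B_\eps$. Suppose that two distinct branches $U$ and $U'$ meet. They are connected and of equal size, so each contains both ends of the edge leaving the other. Then $U\cup U'$ is a whole component with fewer than $2s$ vertices.

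The component of $v$ in $\Gamma_a$ has more than $4s$ vertices, so its branches are pairwise disjoint. Hence the branches of $\Gamma_a$ are the $2^{r-1}$ attached copies of the $B_\eps$, together with branches contained in $V(\Gamma)$. The latter do not depend on $a$. Thus $\Gamma_0$ has $2^{r-1}$ more even branches than $\Gamma_1$.
\end{proof}

\begin{example}\label{ex:453}
Take the counting measure, the decorations $(0,0)$, $(2,1)$, $(1,9)$, and a single vertex with $\mu=1$ and $\kappa=0$ as $\Gamma$. Each $B_\eps$ has $1+8+24+80=113$ vertices. The graph $R_0$ is built from $B_{000},B_{011},B_{101},B_{110}$, and $R_1$ from $B_{100},B_{010},B_{001},B_{111}$. Each has $453$ vertices and $500$ edges. They are $p$-cospectral for every $p>1$, both for the $p$-Laplacian and for the signless $p$-Laplacian.

The union of the two lists in Proposition~\ref{prop:cover} has $13$ members. It gives a single pair $R_0,R_1$ that works for all four standard operators.
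\end{example}

\begin{remark}
By Theorem~\ref{thm:main}(i), the sets of eigenfunctions corresponding to any $\lambda$ differ only by a permutation of coordinates. So multiplicities agree, whether they are measured by genus or by the dimension of the span. By (ii), the cut-off adjacency eigenvalues $\lim_{p\to\infty}2^{-p}\lambda_k^{(p)}$ of \cite{GLZ24} agree too. For even $p$, \cite[Proposition 3.1]{GQ} translates (i) into the statement that the two associated tensor eigenproblems have the same eigenvalues with real eigenvectors. We make no claim about non-real eigenvectors.
\end{remark}

\section{Application}\label{sec:app}
All graphs in this section are unweighted. The criterion of \cite{GQ} excludes a subgraph by comparing the largest signless $p$-Laplacian eigenvalues, and it is exact for stars. One might hope to obtain an exact criterion for every subgraph by using the other eigenvalues as well. This is impossible.

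\begin{corollary}\label{cor:forbidden}
Let $F$ consist of three $6$-cycles that share one vertex and are otherwise disjoint. There are two connected graphs, exactly one of which contains $F$, that are $p$-cospectral for every $p>1$, for both the $p$-Laplacian and the signless $p$-Laplacian with the counting measure.
\end{corollary}

\begin{proof}
Take the graphs on $453$ vertices from Example~\ref{ex:453}. The core $K^1$ contains the $6$-cycle $(o\,x_1\,y_1\,x_2\,y_2\,x_3)$, so $B_{111}\subset R_1$ contains $F$.

Every $6$-cycle of $R_0$ lies in a copy of $K^1$, since the blocks of $K^0$ have five vertices. A copy of $K^1$ has nine vertices, so it cannot contain two of the cycles of $F$. No vertex of $R_0$ belongs to three copies of $K^1$. Hence $R_0$ does not contain $F$.
\end{proof}

The phenomenon is typical among planar graphs. To show this, we use the following consequence of a theorem of McDiarmid, Steger, and Welsh \cite[Theorem 4.1]{MSW}.

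\begin{lemma}\label{lem:MSW}
For every connected rooted planar graph $R$ there is $c>0$ with the following property. For all large $n$, all but a fraction $e^{-cn}$ of the planar graphs on $\{1,\dots,n\}$ contain an induced copy of $R$ that is joined to the other vertices by exactly one edge, incident with its root.
\end{lemma}

\begin{theorem}\label{thm:planar}
There is $c>0$ such that, for all large $n$, all but a fraction $e^{-cn}$ of the planar graphs $G$ on $\{1,\dots,n\}$ have the following property. Some planar graph $H$, not isomorphic to $G$, is $p$-cospectral with $G$ for every $p>1$ and for each of the four standard operators. If $G$ is connected, then so is $H$.
\end{theorem}

\begin{proof}
Build $R_0$ and $R_1$ from the $13$ decorations of Example~\ref{ex:453}, and apply Lemma~\ref{lem:MSW} to $R_0$. Given $G$ with such a copy of $R_0$, let $H$ be obtained by replacing it with $R_1$. This preserves planarity, connectedness, and the degree of the root.

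Let $\Gamma$ be $G$ with the non-root vertices of the copy deleted. For each standard operator, let $\Gamma$ inherit its signature and measure from $G$. Then $G=\Gamma_0$ and $H=\Gamma_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

The construction also gives exponentially large cospectral families.

\begin{corollary}
For every $t\geq1$ there are $2^t$ pairwise non-isomorphic connected bipartite planar graphs on $453t+1$ vertices that are mutually $p$-cospectral for every $p>1$, for both the $p$-Laplacian and the signless $p$-Laplacian with the counting measure.
\end{corollary}

\begin{proof}
Take a path $v_0v_1\dots v_t$ and a vector $a\in\{0,1\}^t$. For $1\le j\le t$, identify $v_j$ with the root of a copy of the graph $R_{a_j}$ on $453$ vertices. By Theorem~\ref{thm:main}, changing one $a_j$ preserves all the spectra in question.

As in the proof of Theorem~\ref{thm:main}(iii), the branches of this graph are pairwise disjoint. So they are exactly the attached copies of the $B_\eps$. Deleting them leaves the path, and $v_0$ is its only vertex with no adjacent branch. The parity of the branches at $v_j$ then determines $a_j$.
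\end{proof}

\section{Further remarks}\label{sec:remarks}
Our examples use cut vertices twice. They reduce the boundary data of a core to a single number, which is what Lemma~\ref{lem:unique} requires. They also let pendant paths act as potentials. We do not know whether cut vertices can be avoided.

\begin{question}
Must two $2$-connected graphs, or two connected regular graphs, be isomorphic if they are $p$-cospectral for every $p>1$?
\end{question}

The decorations were chosen to keep the proofs short, and the number $453$ is unlikely to be optimal.

\begin{question}
What is the least order of two non-isomorphic connected graphs that are $p$-cospectral for every $p>1$?
\end{question}

Finally, the bijection in Theorem~\ref{thm:main}(i) depends on $p$ and $\lambda$. Some such dependence is unavoidable, because at $p=2$ the eigenpairs on a labelled vertex set determine the Laplacian matrix. The following part of the question in \cite{DTZ} is therefore not settled by our result.

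\begin{question}
Fix $p\neq2$. Can two different graphs on the same labelled vertex set have exactly the same $p$-Laplacian eigenpairs?
\end{question}

\begin{thebibliography}{99}

\bibitem{Amg} S.~Amghibech, \emph{Eigenvalues of the discrete $p$-Laplacian for graphs}, Ars Combin., 67 (2003), pp.~283--302.

\bibitem{BH} T.~B\"uhler and M.~Hein, \emph{Spectral clustering based on the graph $p$-Laplacian}, in Proceedings of the 26th International Conference on Machine Learning, 2009, pp.~81--88.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer, and N.~Immerman, \emph{An optimal lower bound on the number of variables for graph identification}, Combinatorica, 12 (1992), pp.~389--410.

\bibitem{Col} M.~J.~Colbrook, \emph{Finiteness and exponential growth of full graph $p$-spectra}, arXiv:2609.20291, 2026.

\bibitem{DPT} P.~Deidda, M.~Putti, and F.~Tudisco, \emph{Nodal domain count for the generalized graph $p$-Laplacian}, Appl. Comput. Harmon. Anal., 64 (2023), pp.~1--32.

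\bibitem{DTZ} P.~Deidda, F.~Tudisco, and D.~Zhang, \emph{Nonlinear spectral graph theory}, arXiv:2504.03566, 2025.

\bibitem{GLZ23} C.~Ge, S.~Liu, and D.~Zhang, \emph{Nodal domain theorems for $p$-Laplacians on signed graphs}, J. Spectr. Theory, 13 (2023), pp.~937--989.

\bibitem{GLZ24} C.~Ge, S.~Liu, and D.~Zhang, \emph{New graph invariants based on $p$-Laplacian eigenvalues}, arXiv:2310.08189, 2023.

\bibitem{GQ} C.~Ge and O.~Qin, \emph{Computing the $p$-Laplacian eigenpairs of signed graphs}, arXiv:2501.07929, 2025.

\bibitem{GM} C.~D.~Godsil and B.~D.~McKay, \emph{Constructing cospectral graphs}, Aequationes Math., 25 (1982), pp.~257--268.

\bibitem{JT} D.~P.~Jacobs and V.~Trevisan, \emph{Locating the eigenvalues of trees}, Linear Algebra Appl., 434 (2011), pp.~81--88.

\bibitem{MSW} C.~McDiarmid, A.~Steger, and D.~J.~A.~Welsh, \emph{Random planar graphs}, J. Combin. Theory Ser. B, 93 (2005), pp.~187--205.

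\bibitem{McK} B.~D.~McKay, \emph{On the spectral characterisation of trees}, Ars Combin., 3 (1977), pp.~219--232.

\bibitem{Sch} A.~J.~Schwenk, \emph{Almost all trees are cospectral}, in New Directions in the Theory of Graphs, Academic Press, New York, 1973, pp.~275--307.

\bibitem{TH} F.~Tudisco and M.~Hein, \emph{A nodal domain theorem and a higher-order Cheeger inequality for the graph $p$-Laplacian}, J. Spectr. Theory, 8 (2018), pp.~883--908.

\end{thebibliography}
\end{document}
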